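# The memory effect in Armijo backtracking is worth exactly one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armijo backtracking with memory starts each line search from a multiple of the previous step, a device meant to save function evaluations. We show that it also changes the order of the number of iterations, and we determine by how much. Consider analytic functions of $N\ge2$ variables with a bounded sublevel set and a bounded holomorphic extension. The worst-case complexity of memory Armijo, and of Bensaid's explicit-implicit variant, is $\Theta(\varepsilon^{-1}\log^{N-2}(1/\varepsilon))$. Without memory it is $\Theta(\varepsilon^{-1}\log^{N-1}(1/\varepsilon))$. For smoothness of finite order $s\ge3$, the exponents of $1/\varepsilon$ are respectively $\min\{2,1+\frac{N-2}{s-1}\}$ and $\min\{2,1+\frac{N-1}{s-1}\}$. In the plane, a Lipschitz Hessian is thus enough for the rate $O(\varepsilon^{-1})$, whereas classical backtracking may need order $\varepsilon^{-3/2}$ iterations.

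## 1 Introduction

Fitting a nonlinear model, such as a neural network, leads to a problem
$$\min_{\theta\in\mathbb R^N}\mathcal R(\theta)$$
with $\mathcal R$ smooth and non-convex. Global minimization is out of reach in general, so one settles for a small gradient. Write $G=\|\nabla\mathcal R\|$. The complexity of a method with iterates $\theta_n$ is
$$n_\varepsilon=\min\{n: G(\theta_n)\le\varepsilon\}.$$

**Backtracking with and without memory**

Fix $\lambda\in(0,1)$, $f_1,f_2>1$ and $\eta_{\rm init}>0$. A step $\theta^+=\theta-\eta\nabla\mathcal R(\theta)$ can be submitted to the explicit test of Armijo [1] and to the semi-implicit test of Bensaid [2]:
$$\mathcal R(\theta)-\mathcal R(\theta^+)\ge\lambda\eta\,G(\theta)^2,\tag{E}$$
$$\mathcal R(\theta)-\mathcal R(\theta^+)\ge\lambda\eta\,G(\theta)G(\theta^+).\tag{I}$$
The time step $\eta_n$ is the first accepted term of $\bar\eta_n,\bar\eta_n/f_1,\bar\eta_n/f_1^2,\dots$ There are two common ways to start this search.

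- *Without memory*: $\bar\eta_n=\eta_{\rm init}$ for all $n$.
- *With memory* [2,14,15]: $\bar\eta_0=\eta_{\rm init}$ and $\bar\eta_{n+1}=f_2\eta_n$.

Memory Armijo uses memory and (E). The explicit-implicit Armijo algorithm (EIA) uses memory and both tests. All our results hold whether (E) is used alone or together with (I).

**Known complexity bounds**

For a Lipschitz gradient, the standard bound is $O(\varepsilon^{-2})$.

- The exponent 2 is sharp for steepest descent with inexact [4,8] or exact [5] line searches. The examples of [4,8] have unbounded iterates.
- It is optimal among first-order methods in high dimension [3], and already in every fixed dimension $N\ge6$ [16]; see also [22]. On a cube, methods that query far from a descent path do better [16].
- With a Lipschitz Hessian, specially designed steps give $O(\varepsilon^{-7/4})$ in all dimensions [9].
- Armijo steps are provably faster than constant steps for some objectives with non-uniform smoothness [18].

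**Analytic functions**

Josz [11] proved a gradient rate $o(1/n)$ for definable functions and sufficiently small steps. The following result needs no tuning.

**Theorem 1.1** ([2]). *If $\mathcal R$ is analytic and radially unbounded, then EIA satisfies $n_\varepsilon=O(\varepsilon^{-1})$.*

The constant depends on the critical values of $\mathcal R$ and on a Łojasiewicz inequality, so this is a statement about one function at a time. Its proof does not exploit the growth of the steps, and memory is motivated in [2] by the cost of the line search. We ask whether memory also reduces the worst-case number of iterations, and by how much.

Let $B_r$ be the closed ball of radius $r$ centred at the origin, and let $\mathcal S=\{\theta:\mathcal R(\theta)\le\mathcal R(\theta_0)\}$.

**Definition 1.1.** We consider pairs $(\mathcal R,\theta_0)$ with $\mathcal R\in C^1(\mathbb R^N)$, $\mathcal S\subset B_1$, and $\mathcal R$ of norm at most 1 in one of two senses.

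- *Class $\mathcal H^s$, $s\ge3$.* Write $s=k+\beta$ with $k$ an integer and $0<\beta\le1$. The norm is the least common bound, on $B_2$, for the partial derivatives of order at most $k$ and for the $\beta$-Hölder constants of those of order $k$. Thus $s=3$ means a Lipschitz Hessian.
- *Class $\mathcal A_\rho$, $\rho>0$.* The function extends holomorphically to the complex $\rho$-neighbourhood of $B_2$. The norm is the supremum of its modulus there.

The tests are invariant under rescaling of $\mathcal R$ and $\theta$, if the time steps are rescaled accordingly. Every radially unbounded function with the required regularity can therefore be brought into one of these classes.

The aim of this paper is to prove that, for $N\ge2$ and all values of the parameters, the worst case of $n_\varepsilon$ has the following order.

| Class | Without memory | With memory |
|---|---|---|
| $\mathcal A_\rho$ | $\varepsilon^{-1}\log^{N-1}(1/\varepsilon)$ | $\varepsilon^{-1}\log^{N-2}(1/\varepsilon)$ |
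| $\mathcal H^s$ | $\varepsilon^{-\min\{2,\,1+\frac{N-1}{s-1}\}}$ | $\varepsilon^{-\min\{2,\,1+\frac{N-2}{s-1}\}}$ |

The bounds match up to constants, except for a logarithmic gap at $s=N$ without memory and at $s=N-1$ with memory.

- Section 2 shows that memory adapts the step to the local curvature, in an amortized sense.
- Sections 3 and 4 prove the upper bounds. Where the curvature is small, the steps are long. Where it is large, the points of small gradient lie near a hypersurface, which removes one dimension.
- Section 5 proves the lower bounds. One quadratic coordinate is enough to cancel the memory, and the other coordinates carry a long gradient path.

Several tools are borrowed. The covering of near-critical values through Taylor approximation is due to Yomdin [20,21]. The upper bounds without memory follow directly from that method and serve as our baseline. Lemma 2.3 adapts the talweg argument of D'Acunto and Kurdyka [6,7]. The long paths are modelled on Whitney's example [19] and on Nesterov's Chebyshev–Rosenbrock function [10]. The new ingredients are the curvature-dependent estimates (Lemmas 3.1 and 4.2) and the analysis of the memory (Lemmas 2.2 and 5.1).

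Throughout, $N\ge2$. The letters $c,C$ denote positive constants depending only on $N$, on $s$ or $\rho$, and on $\lambda,f_1,f_2,\eta_{\rm init}$. "Small" means smaller than such a constant.

## 2 Memory and local curvature

### 2.1 Steps that are always accepted

In both classes there is a constant $K\ge1$ bounding $G$, $\|\nabla^2\mathcal R\|$ and the Lipschitz constant of $\nabla^2\mathcal R$ on $B_2$. We measure the local curvature by
$$H=\|\nabla^2\mathcal R\|+\sqrt G\le 2K,$$
and we write $G_n=G(\theta_n)$, $H_n=H(\theta_n)$. All iterates lie in $\mathcal S\subset B_1$.

**Lemma 2.1.** *There is a constant $\kappa\in(0,1)$ such that, if $\theta\in B_1$ and $\eta H(\theta)\le\kappa$, then (E) and (I) hold and $H(\theta^+)\ge f_2^{-1/2}H(\theta)$.*

*Proof.* Write $G,H$ for the values at $\theta$, and let $z=\eta H\le1/(2K)$. The step has length $\eta G\le zH\le1$, so it stays in $B_2$. Along it, the Hessian changes by at most $KzH$ and has norm at most $2H$. The gradient therefore changes by at most $2zG$. This gives
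$$\mathcal R(\theta)-\mathcal R(\theta^+)\ge(1-2z)\eta G^2,\qquad G(\theta^+)\le(1+2z)G,\qquad H(\theta^+)\ge(1-(K+2)z)H.$$
The three claims follow when $z$ is small. ∎

With or without memory, we deduce
$$\eta_n\ge\eta_{\min}:=\min\{\eta_{\rm init},\kappa/(2Kf_1)\},\qquad n_\varepsilon\le C\varepsilon^{-2}.\tag{1}$$
With memory, $\eta_n=\eta_{\rm init}f_2^nf_1^{-j}$, where $j$ is the number of rejections so far. Thus $j\le C(n+1)$ by (1), as in [14]. Without memory, each iteration has at most $C$ rejections. All our bounds therefore also hold for the number of function and gradient evaluations.

### 2.2 Saturated iterations

A step with memory may be much shorter than $1/H_n$, since it can only grow by the factor $f_2$. Put $z_n=\eta_nH_n$, and call iteration $n$ *saturated* if $z_n>\kappa/f_1$. Let $\nu(g)$ be the number of saturated iterations with $g/2<G_n\le g$.

**Lemma 2.2.** *With memory, and for small $\varepsilon$,*
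$$n_\varepsilon\le C\log(1/\varepsilon)+C\sum_{j\ge1}j\,\nu(2^j\varepsilon).$$

*Proof.* We only consider indices below $n_\varepsilon$. By Lemma 2.1, an iteration with a rejection is saturated. If $n+1$ is unsaturated, we therefore have $\eta_{n+1}=f_2\eta_n$. If $n$ is unsaturated too, Lemma 2.1 gives $z_{n+1}\ge\sqrt{f_2}\,z_n$.

Suppose now that $n$ is saturated and $n+1$ is not. With $u=\eta_n\sqrt{G_n}$, the two terms of $H_{n+1}$ give
$$z_{n+1}\ge u\sqrt{\varepsilon/G_n},\qquad z_{n+1}\ge\eta_n\big(\|\nabla^2\mathcal R(\theta_n)\|-K\eta_nG_n\big)=z_n-u-Ku^2.$$
If $u+Ku^2\le\kappa/(2f_1)$, we use the second inequality. Otherwise $u\ge c$ and we use the first. In both cases $z_{n+1}\ge c\sqrt{\varepsilon/G_n}$.

A saturated iteration $n$ is thus followed by at most $C(1+\log(G_n/\varepsilon))$ consecutive unsaturated ones. An initial unsaturated run starts from $z_0\ge\eta_{\rm init}\sqrt\varepsilon$, so its length is at most $C\log(1/\varepsilon)$. Summing these bounds proves the lemma. ∎

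Let $\Lambda\ge1$ be non-increasing. By (1), only boundedly many iterations have $G_n$ above a given constant. Lemma 2.2 then yields
$$\nu(g)\le C\Lambda(g)/g\ \text{ for small }g\quad\Longrightarrow\quad n_\varepsilon\le C\Lambda(\varepsilon)/\varepsilon\ \text{ for small }\varepsilon.\tag{2}$$
Without memory, (2) holds with $\nu(g)$ replaced by the number $\nu_0(g)$ of all iterations with $g/2<G_n\le g$.

Say that a subset of $\mathbb R$ has a *$(p,\ell)$-cover* if it lies in at most $p$ intervals of total length at most $\ell$. Consider a set of iterations with $g/2<G_n\le g$ whose values $\mathcal R(\theta_n)$ have such a cover. If they are saturated and $H_n\le h$, then (E) separates these values by at least $cg^2/h$. Their number is therefore at most
$$p+C\ell h/g^2.\tag{3}$$
For arbitrary iterations, (1) gives the same bound with $h=1$.

### 2.3 Near-critical values of polynomials

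**Lemma 2.3.** *Let $0\le r<M$ and $1\le m\le D$ be integers. Let $P,q_1,\dots,q_r$ be real polynomials on $\mathbb R^M$ with $\deg P\le D$ and $\deg q_i\le m$. Assume that the $\nabla q_i$ are linearly independent on $V=\{q_1=\dots=q_r=0\}$, where $V=\mathbb R^M$ if $r=0$. For every ball $B$ of radius $w$ and every $g>0$, the set*
$$P(\{x\in V\cap B:\|\nabla P(x)\|\le g\})$$
*has a $(C_MD^{M+1},\,C_M\,gw\,m^rD^{M-r-1})$-cover, where $C_M$ depends only on $M$.*

*Proof.* By scaling, assume $B=B_1$. For $a\in B_1$, put
$$\Phi_a(x)=\|\nabla P(x)\|^2/g^2+\|x-a\|^2,\qquad A=\{x\in V:\Phi_a(x)\le5\}.$$
The compact set $A$ contains the points under consideration. On $A$ we have $\|\nabla P\|\le3g$ and $\|x\|\le4$.

The set $A$ is the projection of the algebraic set $\{(x,t):x\in V,\ \Phi_a(x)+t^2=5\}$. By Milnor's theorem [12], an algebraic subset of $\mathbb R^n$ defined in degree at most $e$ has at most $e(2e-1)^{n-1}$ components. Hence $P(A)$ is a union of at most $C_MD^{M+1}$ intervals. It remains to bound its measure.

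Define
$$\Psi(x,\mu)=\tfrac12\Big(\nabla\Phi_0(x)-\mu_0\nabla P(x)-\sum_{i=1}^r\mu_i\nabla q_i(x)\Big)$$
on the manifold $V\times\mathbb R^{r+1}$, which has dimension $M+1$. By Sard's theorem, we can choose $a$ to be a regular value of $\Psi$. Then $\Gamma=\Psi^{-1}(a)$ is a smooth curve.

Almost every $t\in P(A)$ is a regular value of $P|_V$. For such $t$, a minimizer of $\Phi_a$ on $V\cap\{P=t\}$ lies in $A$, and its Lagrange multipliers lift it to $\Gamma$. The area formula gives
$$|P(A)|\le\int_{\Gamma\cap\{x\in A\}}|dP|\le3g\sum_{i=1}^M\int_{-4}^4\#\big(\Gamma\cap\{x_i=t\}\big)\,dt.$$

For almost every $t$, the points counted are nondegenerate solutions of a system in two groups of $M-1$ and $r+1$ variables. This system has $r$ equations of bidegree at most $(m,0)$ and $M$ equations of bidegree at most $(2D,1)$. The multihomogeneous Bézout theorem [13] bounds the number of isolated solutions by the coefficient of $X^{M-1}Y^{r+1}$ in $(mX)^r(2DX+Y)^M$. This coefficient is $\binom M{r+1}m^r(2D)^{M-r-1}$. ∎

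## 3 Armijo under Hölder smoothness

### 3.1 Total curvature of the near-critical set

Let $(\mathcal R,\theta_0)\in\mathcal H^s$, let $g$ be small, and put $w=g^{1/(s-1)}$. Since $s\ge3$, we have $g\le w^2$.

Tile $\mathbb R^N$ by a grid of cubes of side $w$. Call a cube $Q$ *active* if it contains a point $p_Q\in B_1$ with $G(p_Q)\le g$. Fix such a point and set $h_Q=\max_{i,j}|\partial_i\partial_j\mathcal R(p_Q)|$. There may be order $w^{-N}$ active cubes, but their total curvature is smaller by a factor $w$.

**Lemma 3.1.** $\displaystyle\sum_{Q\ \rm active}(h_Q+w)\le Cw^{1-N}$.

*Proof.* There are at most $Cw^{-N}$ active cubes, so it suffices to sum $h_Q$ over those with $h_Q\ge w$. Assign to each of them a pair $(i,j)$ attaining $h_Q$. Fix this pair and one of the $O(w^{1-N})$ columns of cubes parallel to $e_j$.

Let $Q,Q'$ belong to this column and have this pair. Let $t$ be the distance between the $j$-th coordinates of $p_Q$ and $p_{Q'}$. Taylor's formula gives
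$$2w^2\ge|\partial_i\mathcal R(p_{Q'})-\partial_i\mathcal R(p_Q)|\ge h_Qt-Nh_Qw-\tfrac K2(t^2+Nw^2).$$
Since $h_Q\ge w$, the condition $t\le h_Q/K$ forces $t\le Cw$.

Let $I_Q\subset[-2,2]$ be the interval of length $h_Q/K$ centred at the $j$-th coordinate of $p_Q$. Among the intervals containing a given point, take one, $I_Q$, with the largest $h_Q$. The centres of all the others are within $h_Q/K$ of its centre, hence within $Cw$. They belong to distinct cubes of one column, so there are at most $C$ of them.

The intervals thus have bounded overlap, and $\sum h_Q\le C$ for each column and each pair. ∎

### 3.2 Complexity result

**Theorem 3.1.** *On $\mathcal H^s$ and for small $\varepsilon$, memory Armijo and EIA satisfy*
$$n_\varepsilon\le C\varepsilon^{-\min\{2,\,1+\frac{N-2}{s-1}\}}.$$
*Without memory, the same bound holds with $N-1$ in place of $N-2$.*

*Proof.* On an active cube $Q$, the Taylor polynomial $P$ of degree $k$ at $p_Q$ satisfies
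$$|\mathcal R-P|\le Cgw,\qquad\|\nabla\mathcal R-\nabla P\|\le Cg.$$
By Lemma 2.3 with $r=0$, the set $\mathcal R(Q\cap\{G\le g\})$ has a $(C,Cgw)$-cover. Moreover $H\le C(h_Q+w)$ on $Q\cap\{G\le g\}$. Using (3), the inequality $w^2/g\ge1$ and Lemma 3.1, we obtain
$$\nu(g)\le C\sum_{Q\ \rm active}\Big(1+\frac{w(h_Q+w)}g\Big)\le C\,\frac{w^{2-N}}g.$$
In the same way, $\nu_0(g)\le Cw^{-N}(1+w/g)\le Cw^{1-N}/g$. We conclude with (2) and (1). ∎

After rescaling, we see that in the plane Theorem 1.1 needs neither analyticity nor the implicit test.

**Corollary 3.1.** *If $\mathcal R:\mathbb R^2\to\mathbb R$ is radially unbounded and has a locally Lipschitz Hessian, then memory Armijo and EIA satisfy $n_\varepsilon=O(\varepsilon^{-1})$.*

## 4 Armijo on a class of analytic functions

Let $\mathbb D_R^M\subset\mathbb C^M$ be the polydisc of radius $R$ centred at the origin. All holomorphic functions in this section are real at real points. By Cauchy's estimates, the Taylor polynomials of a bounded holomorphic function converge geometrically, with their derivatives, on every smaller polydisc.

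### 4.1 Near-critical values on an algebraic manifold

**Lemma 4.1.** *Let $F$ be holomorphic on $\mathbb D_6^M$ with $|F|\le1$, and let $V,r,m$ be as in Lemma 2.3. For small $g$, put $D=m+\log(1/g)$. Then*
$$F(\{x\in V\cap[-3,3]^M:\|\nabla F(x)\|\le g\})$$
*has a $(C_MD^{M+1},\,C_M\,g\,m^rD^{M-r-1})$-cover.*

*Proof.* A Taylor polynomial of degree at most $C_MD$ approximates $F$ and its gradient within $g^2$ on the cube. Apply Lemma 2.3 to it with threshold $2g$, then enlarge each interval by $g^2$ at both ends. The added length is at most $C_MD^{M+1}g^2$.

If $m\le g^{-1/(2M+2)}$, this length is at most $C_Mg$ and we are done. For larger $m$, discard the equations of $V$ and use the case $r=0$, $m=1$ just proved. It gives a stronger bound, since $\log(1/g)\le m\le D$. ∎

### 4.2 Near-critical values at a given curvature

At a point of small gradient and curvature $h$, some partial derivative of $F$ has a transversal zero nearby. We parametrize these zeros by an algebraic manifold whose degree depends on $h$ and not on $g$.

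**Lemma 4.2.** *Let $F$ be holomorphic on $\mathbb D_8^N$ with $|F|\le1$. Let $g$ be small, $D=\log(1/g)$ and $g^{1/4}\le h\le1$. Put*
$$A_h=\Big\{\xi\in[-1,1]^N:\ \|\nabla F(\xi)\|\le g,\ \ h/2<\max_{i,j}|\partial_i\partial_jF(\xi)|\le h\Big\}.$$
*Then $F(A_h)$ has a $\big(CD^{N+2},\,Cg\log^2(2/h)\,D^{N-2}\big)$-cover.*

*Proof.* It suffices to fix $(i,j)$ and to treat the points of $A_h$ where $|\partial_i\partial_jF|>h/2$. Put $u=\partial_iF$ and $\tau=c_0h$, where $c_0$ is a small constant. The derivatives of $F$ of order at most 3 are bounded by $C$ on $\mathbb D_7^N$. Choose a Taylor polynomial $q$ of $u$, of degree at most $C\log(2/h)$, such that
$$|u-q|\le\tau^2,\qquad|\partial_j(u-q)|\le\tau^2\qquad\text{on }\mathbb D_6^N.$$
Define
$$V=\{(x,y)\in\mathbb R^N\times\mathbb R:\ q(x)=0,\ \ y\,\partial_jq(x)=h\}.$$
Since $\partial_jq\ne0$ on $V$, the gradients of the two equations are independent there.

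*Part 1: a holomorphic correction.* For $(x,y)\in\mathbb D_6^{N+1}$ and complex $\sigma$ with $|\sigma|\le\tau$, let
$$T_{x,y}(\sigma)=-\frac yh\big[u(x+\sigma e_j)-q(x)-\sigma\,\partial_jq(x)\big].$$
The bracket is bounded by $C\tau^2$ and its derivative in $\sigma$ by $C\tau$, with $C$ independent of $c_0$. For small $c_0$, the map $T_{x,y}$ is thus a $\frac12$-contraction of the disc $|\sigma|\le\tau$.

Its fixed point $\sigma(x,y)$ is the uniform limit of the iterates of $0$. It is therefore holomorphic, and real at real points. The function
$$\tilde F(x,y)=F(x+\sigma(x,y)e_j)$$
is holomorphic and bounded by 1 on $\mathbb D_6^{N+1}$. Cauchy's estimates for $\sigma$ give
$$\|\nabla\tilde F(x,y)\|\le C\|\nabla F(x+\sigma(x,y)e_j)\|\qquad\text{on }[-3,3]^{N+1}.\tag{4}$$
For $(x,y)\in V$, the equation $T_{x,y}(\sigma)=\sigma$ is equivalent to $u(x+\sigma e_j)=0$.

*Part 2: every point is represented.* Let $\xi\in A_h$ satisfy $|\partial_ju(\xi)|>h/2$. On the real segment $\{\xi+te_j:|t|\le\tau\}$ we have
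$$|\partial_ju|\ge h/3,\qquad|\partial_jq|\ge h/3,\qquad\|\nabla^2F\|\le Ch.$$
For small $g$, we also have $|u(\xi)|\le g\le\tau^2$ and $|q(\xi)|\le2\tau^2$. On this segment, $u$ therefore has a zero $\xi'$ within $3g/h\le3c_0\tau$ of $\xi$, and $q$ has a zero $x$ within $6c_0\tau$ of $\xi$.

Put $y=h/\partial_jq(x)$, so that $(x,y)\in V\cap[-3,3]^{N+1}$. If $9c_0\le1$, uniqueness of the fixed point gives $\xi'=x+\sigma(x,y)e_j$. Between $\xi$ and $\xi'$, the gradient of $F$ is at most $g+Ch\cdot3g/h\le Cg$. Together with (4), this yields
$$\|\nabla\tilde F(x,y)\|\le Cg,\qquad|F(\xi)-\tilde F(x,y)|\le Cg^2/h\le Cg^{7/4}.$$

*Part 3: the cover.* Apply Lemma 4.1 to $\tilde F$ with $M=N+1$, $r=2$ and $m\le C\log(2/h)\le CD$. Then enlarge each interval by $Cg^{7/4}$. The added length is at most $CD^{N+2}g^{7/4}\le Cg$. ∎

### 4.3 Complexity result

**Theorem 4.1.** *On $\mathcal A_\rho$ and for small $\varepsilon$, memory Armijo and EIA satisfy*
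$$n_\varepsilon\le C\varepsilon^{-1}\log^{N-2}(1/\varepsilon).$$
*Without memory, the same bound holds with $N-1$ in place of $N-2$.*

*Proof.* Cover $B_1$ by boundedly many cubes $p+\rho'[-1,1]^N$, with $p\in B_1$ and $\rho'=\min\{1,\rho/(9\sqrt N)\}$. On each of them, work with $F(x)=\mathcal R(p+\rho'x)$. This changes gradients and Hessians by constant factors only. Let $D=\log(1/g)$, and split the iterations counted by $\nu(g)$ according to the largest second derivative of $F$ in absolute value.

If this derivative is at most $g^{1/4}$, then $H_n\le Cg^{1/4}$. By (3) and Lemma 4.1 with $r=0$, the number of these iterations is at most
$$CD^{N+1}+Cg^{-3/4}D^{N-1}\le C/g.$$

The other iterations correspond to the sets $A_h$ with $h=2^{-l}\ge g^{1/4}$, where $H_n\le Ch$. By (3) and Lemma 4.2, their number is at most
$$C\sum_{0\le l\le CD}\Big(D^{N+2}+2^{-l}(l+1)^2\,\frac{D^{N-2}}g\Big)\le C\,\frac{D^{N-2}}g.$$

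Without memory, (3) and Lemma 4.1 with $r=0$ give $\nu_0(g)\le CD^{N-1}/g$. In both cases we conclude with (2). ∎

**Remark 4.1.** The estimates of $\nu(g)$ only use a decrease of at least $cG_n^2/H_n$. An exact line search achieves this at every iteration, by comparison with the step $\kappa/H_n$. So does a Wolfe line search with curvature constant $c_2<1$, since the proof of Lemma 2.1 shows that it forces $z_n\ge\min\{\kappa,(1-c_2)/2\}$. The upper bounds with $N-2$ therefore also hold for these two methods.

## 5 Optimality of the bounds

### 5.1 Labyrinths

Fix one of the two classes and a constant $\alpha>0$. The constants in the constructions below may also depend on $\alpha$.

**Definition 5.1.** A *labyrinth of duration $T$* at accuracy $\varepsilon$ is a function $W\in C^2(\mathbb R^d)$ together with a point $y_0$, such that:

(a) the norm of $W$, in the sense of Definition 1.1, is at most $\alpha$;

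(b) $\|\nabla W(y_0)\|\le\varepsilon^{3/4}$, and $W>W(y_0)+\varepsilon$ outside $B_{1/2}$;

(c) if $y_{i+1}=y_i-\eta_i\nabla W(y_i)$ for $i<n$, with $0\le\eta_i\le\varepsilon^{-1/4}$ and $\sum_{i<n}\eta_i\le T$, then $\|\nabla W(y_n)\|>\varepsilon$ and $\|\nabla^2W(y_n)\|\le\varepsilon^{1/3}$.

Without memory, the steps are at most $\eta_{\rm init}$. A labyrinth with $d=N$ and $\alpha=1$ then gives $n_\varepsilon\ge T/\eta_{\rm init}$ for small $\varepsilon$. With memory, we need one more variable.

### 5.2 One stiff direction cancels the memory

Fix a small constant $a_0>0$ such that $a_0\eta_{\rm init}\le2$ and $x\mapsto a_0x^2$ has norm at most $1/2$. Take $\alpha=a_0/20$.

**Lemma 5.1.** *Let $\varepsilon$ be small, and let $(W,y_0)$ be a labyrinth in dimension $N-1$ of duration $T\in[\varepsilon^{-1/2},\varepsilon^{-2}]$. There is $a\in[a_0,2a_0]$ such that the problem*
$$\mathcal R(x,y)=\tfrac a2x^2+W(y),\qquad\theta_0=\big(\|\nabla W(y_0)\|/a,\ y_0\big)$$
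*belongs to the class, and memory Armijo and EIA satisfy $n_\varepsilon\ge cT$ on it.*

*Proof.* For every $a\in[a_0,2a_0]$, the norm of $\mathcal R$ is at most 1, and $\mathcal R(\theta_0)\le W(y_0)+\varepsilon$. By (a) and (b), every point of $\mathcal S$ satisfies $\|y\|\le1/2$ and $ax^2/2\le\varepsilon+2\alpha$. Hence $\mathcal S\subset B_1$.

The difficulty is that a step close to $1/a$ almost annihilates $x$, after which the steps can grow. We choose $a$ to make this rare, and then we bound the growth.

*Part 1: choice of $a$.* Put
$$\delta_n(a)=\min\Big\{\tfrac12,\ \inf_{j\in\mathbb Z}|1-a\,\eta_{\rm init}f_2^nf_1^{-j}|\Big\}.$$
For a given $n$, only boundedly many $j$ give a value below $1/2$ somewhere on $[a_0,2a_0]$. For these $j$, the coefficient of $a$ lies in $[1/(4a_0),3/(2a_0)]$. Hence $\int_{a_0}^{2a_0}\delta_n(a)^{-1/2}\,da\le C$, uniformly in $n$.

Let $n_*=\lfloor c_1T\rfloor$, where the constant $c_1\in(0,1]$ is fixed in Part 4. By averaging, there is $a$ such that
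$$\sum_{n\le n_*}\delta_n^{-1/2}\le Cn_*.\tag{5}$$
In particular $\delta_n\ge c\varepsilon^4$ for $n\le n_*$. The constants in Parts 1 to 3 do not depend on $c_1$.

*Part 2: one step.* Until Part 4, we consider an initial segment of the run in which all trial steps satisfy the constraints of (c). Put
$$g_n=\|\nabla W(y_n)\|,\qquad r_n=a|x_n|/g_n,\qquad\zeta_n=a\eta_n.$$
Then $r_0=1$, $\zeta_0\le4$ and $G_n^2=g_n^2(1+r_n^2)$.

Property (c) also applies to all shorter steps, so it bounds $\nabla^2W$ along each trial segment. For a trial step $\eta=\zeta/a$ we obtain
$$\mathcal R(\theta_n)-\mathcal R(\theta^+)=\eta g_n^2\big[r_n^2(1-\zeta/2)+1+e\big],$$
$$x^+=(1-\zeta)x_n,\qquad\|\nabla W(y^+)\|=(1+e')g_n,$$
with $|e|,|e'|\le\varepsilon^{1/12}$. Fix $b_0\in(0,1)$ with $1-b_0^2>\lambda(1+b_0^2)$. For small $\varepsilon$, these formulas imply:

1. a trial step with $r_n(1+\zeta)\le b_0$ passes both (E) and (I);
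2. if $\zeta_n>4$, then $r_n\le2$, because the decrease is positive, and $r_{n+1}\ge\zeta_nr_n/2$;
3. in all cases $r_{n+1}\ge\delta_nr_n/2$, because $|1-\zeta_n|\ge\delta_n$.

*Part 3: excursions.* An *excursion* is a maximal run of consecutive indices with $\zeta_n>4$. Consider one that starts at $p+1$, so that $\zeta_p\le4$. Put $r_*=b_0/(1+4f_1)$, and let $p'\le p$ be the last index with $r_{p'}\ge r_*$.

Suppose that $p'<i\le p$ and $\zeta_i\le4$. By property 1, the trial value $f_1\zeta_i$ cannot have been rejected. So iteration $i$ has no rejection, and $\zeta_{i-1}=\zeta_i/f_2$. Backward induction gives $\zeta_{p'}\le4f_2^{-(p-p')}$. By (1), $p-p'$ is at most a constant $J$.

Let $\delta$ be the minimum of $\delta_i$ over $\max\{0,p-J\}\le i\le p$. Property 3 gives $r_{p+1}\ge r_*(\delta/2)^{J+1}$. For $n$ in the excursion, property 2 then gives
$$\prod_{p<i<n}\frac{\zeta_i}2\le\frac{r_n}{r_{p+1}}\le C\delta^{-J-1}.\tag{6}$$
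Each factor exceeds 2, so the excursion has length at most $C\log(1/\delta)$.

Suppose that $\zeta_n>16$. Since the steps grow by at most the factor $f_2$, the $\lfloor\log\zeta_n/(2\log f_2)\rfloor$ indices before $n$ satisfy $\zeta_i\ge\sqrt{\zeta_n}>4$. They lie in the excursion, and each contributes at least $\zeta_n^{1/4}$ to (6). It follows that, throughout the excursion,
$$\zeta_n\le\exp\big(C\sqrt{\log(1/\delta)}\big).$$
Multiplying by the length, we see that the sum of the $\zeta_n$ over the excursion is at most $C\delta^{-1/2}$.

Each $\delta_i$ is used by at most $J+1$ excursions. With (5), we conclude that for $n\le n_*$,
$$\eta_n\le\exp\big(C\sqrt{\log(1/\varepsilon)}\big),\qquad\sum_{i\le n}\eta_i\le C_2n_*,\tag{7}$$
for a constant $C_2\ge1$.

*Part 4: induction.* Take $c_1=1/(2C_2)$. Suppose that (7) holds before iteration $n\le n_*$. The steps already taken then sum to at most $T/2$. For small $\varepsilon$, all trial steps up to iteration $n$ are at most $\varepsilon^{-1/4}\le T/2$. The constraints of (c) are thus satisfied up to iteration $n$, and Parts 2 and 3 prove (7) at $n$.

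By induction and (c), $G_n\ge g_n>\varepsilon$ for all $n\le n_*$. ∎

### 5.3 An analytic labyrinth

**Lemma 5.2.** *For $\mathcal A_\rho$, $1\le d\le N$ and small $\varepsilon$, there is an entire, radially unbounded labyrinth in dimension $d$ of duration $c\,\varepsilon^{-1}\log^{d-1}(1/\varepsilon)$.*

*Proof.* Denote the coordinates by $y^1,\dots,y^d$. Put
$$b=\frac1{10d},\qquad\omega=\frac{\log(1/\varepsilon)}{4\rho},\qquad\sigma=\frac{2d}{b^2}\,\varepsilon\,\omega^{d-1},$$
$$W=\sigma U,\qquad U(y)=\tfrac12(y^1-2b)^2+8\sum_{j=1}^{d-1}\big(y^{j+1}-b\cos\omega y^j\big)^2.$$
Let $y_0$ be the point where $y^1$ and all the terms of the sum vanish. Then $U(y_0)=2b^2$.

On the complex $\rho$-neighbourhood of $B_2$, we have $|W|\le C\sigma e^{2\rho\omega}$, which tends to 0 with $\varepsilon$. This proves (a). On $B_2$, the gradient and Hessian of $W$ are at most $C\sigma\omega^2\le\varepsilon^{3/4}$. If $W(y)\le W(y_0)+\varepsilon$, then $U(y)\le\frac52b^2$. All coordinates of $y$ are then at most $5b$ in absolute value, so $y\in B_{1/2}$. This proves (b).

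Define a vector field by $X^1=1$ and $X^{j+1}=-b\omega\sin(\omega y^j)X^j$. It satisfies $X\cdot\nabla U=y^1-2b$ and $\|X\|\le d\omega^{d-1}$. Hence $\|\nabla W\|>\varepsilon$ wherever $y^1\le b$.

Consider steps $\eta_i\le\varepsilon^{-1/4}$. By the bounds on $B_2$, the function $W$ decreases along each segment, in total by at least $\frac12\eta_i\|\nabla W(y_i)\|^2$. The polygonal path thus stays in $\{U\le2b^2\}$, where
$$|y^{j+1}-b\cos\omega y^j|\le b/2.$$
When $y^j$ crosses an interval of length $b$, the function $\cos\omega y^j$ passes between $1$ and $-1$ at least $b\omega/\pi-2$ times. Each passage makes $y^{j+1}$ cross $[-b/2,b/2]$. By induction on $j$, a path that reaches $y^1>b$ has length at least $c\omega^{d-1}$.

If this happens within $n$ steps, the Cauchy–Schwarz inequality gives
$$c\,\omega^{2(d-1)}\le\Big(\sum_{i<n}\eta_i\Big)\Big(\sum_{i<n}\eta_i\|\nabla W(y_i)\|^2\Big)\le4b^2\sigma\sum_{i<n}\eta_i.$$
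Thus $\sum_{i<n}\eta_i\ge c\,\omega^{d-1}/\varepsilon$, and (c) holds for every smaller duration. ∎

### 5.4 A Hölder labyrinth

For finite smoothness, we need a long path that does not come back too close to its distant past. Put
$$b_j=2^{j/\min\{d,s\}}\ \text{ if }s\ne d,\qquad b_j=(j+1)2^{j/d}\ \text{ if }s=d.$$

**Lemma 5.3.** *For $1\le d\le N$ and $j\ge0$, there is a self-avoiding path $\Gamma_j$ in $\mathbb Z^d$, of length at least $2^j$, contained in $B_{Cb_j}$, such that the distance along $\Gamma_j$ between any two vertices $p,q$ is at most $C\|p-q\|_1^s$.*

*Proof.* The path $\Gamma_j$ will lie in a box $\prod_i[0,R_i]$ and join $0$ to the opposite corner $R$. Let $\Gamma_0$ be the edge from $0$ to $e_1$.

Given $\Gamma_j$, take $i\equiv j\pmod d$ and $m_j=\lceil2^{j/s}\rceil$. Translate a second copy of $\Gamma_j$ by $(R_i+2m_j)e_i$. Join the end of the first copy to the start of the second by a connector in three pieces:

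- a leg of $m_j$ steps in direction $e_i$;
- a piece that decreases the other coordinates to zero, one after another;
- a second leg of $m_j$ steps in direction $e_i$.

The resulting path $\Gamma_{j+1}$ is self-avoiding and joins opposite corners of its box.

Each side is doubled once every $d$ stages. The sides at stage $j$ are therefore at most $C\sum_{l\le j}2^{(j-l)/d}2^{l/s}\le Cb_j$. The connector has length $2m_j+\sum_{l\ne i}R_l\le C2^{2j/3}$, where the sum is empty if $d=1$. The length of $\Gamma_j$ thus lies between $2^j$ and $C_02^j$, for a constant $C_0\ge1$.

We prove the distance bound by induction, with the constant $2C_0$. Let $p,q$ be vertices of $\Gamma_{j+1}$. If $|p_i-q_i|\ge m_j$, the whole path has length at most $2C_02^j\le2C_0\|p-q\|_1^s$. Otherwise there are three cases.

- Both points lie in the same copy, and the induction hypothesis applies.
- Both lie on the connector. It is monotone in each coordinate, so their distance along it is $\|p-q\|_1$.
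- One lies in a copy and the other on the adjacent leg. The corner $v$ between them satisfies $\|p-q\|_1=\|p-v\|_1+\|v-q\|_1$. The bound follows from the first two cases and the superadditivity of $t\mapsto t^s$. ∎

We use Whitney's extension theorem in the following form [17, Ch. VI, Theorem 4]. Let $(u_\gamma)_{|\gamma|\le k}$ be functions on a closed set $E\subset\mathbb R^d$, bounded by $A$, such that for all $y,y'\in E$,
$$\Big|u_\gamma(y')-\sum_{|\gamma+\gamma'|\le k}u_{\gamma+\gamma'}(y)\frac{(y'-y)^{\gamma'}}{\gamma'!}\Big|\le A\|y-y'\|^{s-|\gamma|}.\tag{8}$$
Then they are the derivatives on $E$ of a function on $\mathbb R^d$ whose $C^{k,\beta}$ norm is at most $C_{d,s}A$.

**Lemma 5.4.** *For $\mathcal H^s$, $1\le d\le N$ and small $\varepsilon$, there is a labyrinth in dimension $d$ of duration*
$$c\,\varepsilon^{-\min\{2,\,1+\frac{d-1}{s-1}\}}\ \text{ if }s\ne d,\qquad c\,\varepsilon^{-2}\log^{-d}(1/\varepsilon)\ \text{ if }s=d.$$

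*Proof. Part 1: a tube.* Round each corner of $\Gamma_j$ within distance $1/4$ of its vertex, using one fixed smooth model. This gives an embedded arc $\chi:[0,L]\to\mathbb R^d$, parametrized by length, with $L\ge2^{j-1}$. For $Y$ near the arc, let $t(Y)$ be the parameter of the nearest point and $\psi(Y)$ the squared distance to it.

Only finitely many local shapes occur. Hence there is a small $b>0$, independent of $j$, such that $t$ and $\psi$ are smooth on the $3b$-neighbourhood of $\chi([\frac12,L-\frac12])$. There, their derivatives of orders $1$ to $k+1$ are bounded independently of $j$, and
$$\nabla t\cdot\nabla\psi=0,\qquad\|\nabla\psi\|^2=4\psi,\qquad\tfrac12\le\|\nabla t\|\le2.\tag{9}$$

Let $E$ be the closed $b$-neighbourhood of the same arc, and put $U=\psi-t$. The derivatives of $U$ satisfy (8) on $E$, with a constant independent of $j$. For $\|Y-Y'\|\le b$, this is Taylor's formula. For $\|Y-Y'\|>b$, Lemma 5.3 gives $|U(Y)-U(Y')|\le C\|Y-Y'\|^s$, and the other terms of (8) involve only bounded derivatives.

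*Part 2: the function.* For small $w$, take the largest $j$ with $wb_j\le c$, where $c$ is chosen so that $wE\subset B_{1/5}$. Then
$$L\ge c\,w^{-\min\{d,s\}}\ \text{ if }s\ne d,\qquad L\ge c\,(w\log(1/w))^{-d}\ \text{ if }s=d.\tag{10}$$
Condition (8) is preserved by the scaling $y\mapsto w^sU(y/w)$. This function and its derivatives up to order $k$ are bounded by $C$ on $wE$, since $w^s2^j\le(wb_j)^s\le C$. It therefore has an extension $W_1$ of norm at most $C$.

Fix a smooth cutoff $\varphi$ equal to 1 on $B_{1/4}$ and to 0 outside $B_{1/2}$. Put
$$W=\alpha'\big(\varphi W_1+(1-\varphi)\|y\|^2\big),\qquad y_0=w\chi(1).$$
Choose the constant $\alpha'$ small enough for (a), and then define $w$ by $\alpha'w^{s-1}=4\varepsilon$. In the interior of $wE$, we have
$$2\varepsilon\le\|\nabla W\|\le C\varepsilon,\qquad\|\nabla^2W\|\le Cw^{s-2}\le C\varepsilon^{1/2}.\tag{11}$$
Since $W(y_0)<0$ and $W\ge\alpha'/4$ outside $B_{1/2}$, property (b) follows.

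*Part 3: the trajectory.* In the variable $Y=y/w$, a step $\eta\le\varepsilon^{-1/4}$ reads
$$Y^+=Y-\tau\nabla U(Y),\qquad\tau=4\varepsilon\eta/w\le C\varepsilon^{1/4}.$$
Suppose that $\psi(Y)\le b^2/4$ and $1\le t(Y)\le L-1$. For small $\varepsilon$, Taylor's formula and (9) give
$$\psi(Y^+)\le(1-4\tau)\psi(Y)+C\tau^2\le b^2/4,\qquad0\le t(Y^+)-t(Y)\le5\tau.$$
The iterates therefore stay in the interior of $wE$ as long as $\sum\eta_i\le w(L-2)/(20\varepsilon)$. Together with (11) and (10), this proves (c) with the stated duration. ∎

### 5.5 Results

**Theorem 5.1.** *Let $N\ge2$, $\lambda\in(0,1)$, $f_1,f_2>1$ and $\eta_{\rm init}>0$. Put $d=N-1$ for memory Armijo and EIA, and $d=N$ for their versions without memory. As $\varepsilon\to0$,*
$$\sup_{\mathcal A_\rho}n_\varepsilon=\Theta\big(\varepsilon^{-1}\log^{d-1}(1/\varepsilon)\big),\qquad\sup_{\mathcal H^s}n_\varepsilon=\Theta\Big(\varepsilon^{-\min\{2,\,1+\frac{d-1}{s-1}\}}\Big)\quad(s\ne d).$$
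*For $s=d$, the second supremum lies between $c\,\varepsilon^{-2}\log^{-d}(1/\varepsilon)$ and $C\varepsilon^{-2}$.*

*Proof.* The upper bounds are Theorems 3.1 and 4.1. For the lower bounds, take the labyrinths of Lemmas 5.2 and 5.4 in dimension $d$. Without memory, use them directly as in Section 5.1. With memory, reduce the constant in their duration so that $T\le\varepsilon^{-2}$, and apply Lemma 5.1. ∎

**Remark 5.1.** The rate $O(\varepsilon^{-1})$ of Theorem 1.1 is uniform over $\mathcal A_\rho$ when $N=2$, and is not uniform when $N\ge3$. This is compatible with [2], because our worst-case function depends on $\varepsilon$.

**Remark 5.2.** The lower bounds with $d=N$ only use that the time steps are bounded. They therefore also apply to gradient descent with a constant step, and to memory Armijo with a fixed cap on $\eta_n$. Such a cap costs the whole dimension that memory gains.

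## 6 Conclusion

Our results can be summarized as follows.

- In the worst case, Armijo backtracking with memory in dimension $N$ behaves like the bound without memory with $N$ replaced by $N-1$. This holds for every growth factor $f_2>1$, with or without the implicit test.
- The gain is a factor $\log(1/\varepsilon)$ on analytic functions. For smoothness of order $s>N$, it is a factor $\varepsilon^{-1/(s-1)}$.

The constants depend on $N$, and the lower bounds concern these algorithms, not all first-order methods. We leave open the logarithmic factor at $s=d$ and the range $2<s<3$.

## References

1. Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pacific J. Math. 16, 1–3 (1966)
2. Bensaid, B.: Complexities of Armijo-like algorithms in Deep Learning context. arXiv preprint (2024)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020)
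4. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. SIAM J. Optim. 20, 2833–2852 (2010)
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of the steepest-descent with exact linesearches. Report RAL-TR-2012-015 (2012)
6. D'Acunto, D., Kurdyka, K.: Bounds for gradient trajectories and geodesic diameter of real algebraic sets. Bull. London Math. Soc. 38 (2006)
7. D'Acunto, D., Kurdyka, K.: Bounding the length of gradient trajectories. Ann. Polon. Math. 127 (2021)
8. Gratton, S., Sim, C.-K., Toint, Ph.L.: Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv:2408.09124
9. He, C., Jiang, X.: Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917
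10. Jarre, F.: On Nesterov's smooth Chebyshev–Rosenbrock function. Optim. Methods Softw. 28 (2013)
11. Josz, C.: Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. 202 (2023)
12. Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. 15, 275–280 (1964)
13. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput. 24, 101–113 (1987)
14. Nesterov, Yu.: Gradient methods for minimizing composite functions. Math. Program. 140, 125–161 (2013)
15. Noll, D., Rondepierre, A.: Convergence of linesearch and trust-region methods using the Kurdyka–Łojasiewicz inequality. Springer Proc. Math. Stat. 50 (2013)
16. Ou, W., Paudice, A., Wang, X.: Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959
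17. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
18. Vaswani, S., Babanezhad, R.: Armijo line-search can make (stochastic) gradient descent provably faster. arXiv:2503.00229
19. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. 1, 514–517 (1935)
20. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264, 495–515 (1983)
21. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834, Springer (2004)
22. Zhou, H., Liu, C., Suzuki, T.: Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689
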